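\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{listings}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Go}{\mathrm{Go}}

\begin{document}

\title{A Simpler Proof that the Ludii Game Description Language is Universal for Finite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soemers, Piette, Stephenson and Browne proved that the game description language of Ludii can represent every finite extensive-form game, including games with chance and imperfect information. For $k$ players, their proof maintains sets of markers on $k+1$ copies of the game tree, and restores the secrecy of those copies after every move. We prove the same result by storing $k+1$ integers: one for the current node, and one for the information set of each player. No piece ever moves, and visibility is set only once. Every move overwrites these integers with constants, so correctness can be read off from a single move. We keep the equivalence criteria and the conventions of the original proof: numbers are exact, software size limits are ignored, and players distinguish states by the visible part of the board.
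\end{abstract}

\section{Introduction}

In General Game Playing, an agent receives the rules of an unfamiliar game in a game description language (GDL), and must play without further help. The language therefore determines which problems can be posed to the agent. A GDL is called \textit{universal} if it can faithfully describe every finite extensive-form game \cite{Rasmusen}.

Thielscher \cite{Thielscher} proved universality for the Stanford GDL, extended with randomness and imperfect information. Regular Boardgames was shown to cover the finite deterministic games of perfect information \cite{RBG}, and the more recent Regular Games language covers all finite turn-based games with rational probabilities \cite{RG}. For the language of the Ludii system (L-GDL), Piette \textit{et al.}~\cite{Ludii} handled deterministic games of perfect information by moving a token over a board shaped like the game tree. Soemers \textit{et al.}~\cite{Universal} extended this to all finite games. Theirs is the only earlier proof of the full result for L-GDL that we know of.

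The construction in \cite{Universal} has one copy of the tree for the true state and one for each player. It displays an information set by putting a marker on each of its members. Every move must clear the old markers, place new ones on predeclared regions, and then hide the copies again, because Ludii reveals a site when it becomes empty. The proof has to follow the true-state marker, the sets of player markers, and the visibility of sites through all these operations.

In this paper, we show that none of these operations is needed. A player only has to be told \emph{which} information set it is in, and one integer suffices for that. The true state is one more integer, which nobody is told. Ludii can store an integer on an occupied site and overwrite it without emptying the site. A move thus becomes a list of assignments of constants, whose result does not depend on what was stored before. This yields the theorem of \cite{Universal}, under the same conventions on numbers and observations (Subsection~\ref{Subsec:LGDL}).

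Several ingredients come from earlier work. Writing out a rule for every node goes back to \cite{Thielscher,Ludii}, and giving a player a name for its information set is in the spirit of the private percepts in \cite{Thielscher}. From \cite{Universal} we take the equivalence criteria, the selection of a site as a way to choose a branch, and the treatment of chance and payoffs. Our contribution is the representation of states and information, and the shorter argument that it permits.

Section~\ref{Sec:Background} fixes the definitions and lists the facts about L-GDL that we use. Section~\ref{Sec:Construction} gives the construction, and Section~\ref{Sec:Proof} states and proves the theorem. Section~\ref{Sec:Discussion} compares the two proofs, and Section~\ref{Sec:Conclusion} concludes.

\section{Background} \label{Sec:Background}

We first recall the games to be represented, and then the part of L-GDL that will represent them.

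\subsection{Extensive-Form Games}

We follow the notation of \cite{Universal}.

\begin{definition} \label{Def:EFG}
A finite extensive-form game $\mathcal{G} = \langle \mathcal{P}, \mathcal{T}, \mathcal{U}, \iota, \mathcal{D}, \mathcal{I} \rangle$ consists of:
\begin{itemize}
  \item a set $\mathcal{P} = \{1, \dots, k, \eta\}$ of $k \geq 1$ players and nature $\eta$;
  \item a finite tree $\mathcal{T}$ with node set $\mathcal{S}$, divided into inner nodes $\mathcal{S}_{inn}$ and leaves $\mathcal{S}_{ter}$;
  \item a payoff vector $\mathcal{U}(s) \in \mathbb{R}^k$ for each leaf $s$;
  \item a mover $\iota(s) \in \mathcal{P}$ for each inner node $s$, which is a \emph{chance node} if $\iota(s) = \eta$ and a \emph{decision node} otherwise;
  \item a probability distribution $\mathcal{D}(s, \cdot)$ on the children of each chance node $s$;
  \item for each player $1 \leq p \leq k$ and node $s$, the information set $\mathcal{I}(p, s) \subseteq \mathcal{S}$ of nodes that $p$ cannot tell apart from $s$.
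\end{itemize}
\end{definition}

A branch is \emph{possible} unless it leaves a chance node and has probability zero. A \emph{trajectory} is a path of possible branches that starts at the root, and a node is \emph{reachable} if a trajectory ends there. We do not assume perfect recall.

\subsection{L-GDL} \label{Subsec:LGDL}

An L-GDL description is a nested expression of keywords, called \textit{ludemes}, that specifies players, equipment and rules. For every site, a Ludii state records the piece on it, an integer called its \emph{local state}, and a separate visibility flag for each player \cite[Sec.~2.4.1]{Guide}. We identify a state with its site data and its mover, since our rules read nothing else. Rules are evaluated on the whole state, including hidden sites.

The proof uses the following behaviour of individual ludemes \cite{LLR,Guide,Ludii}. Items L3--L5 are used in the same way in \cite{Universal}.

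\begin{itemize}
  \item[L1.] \texttt{(board (rectangle 1 $m$))} has sites $0, \dots, m-1$. The start rule \texttt{(place "Marker0" (sites Board) state:0)} puts a neutral marker with local state $0$ on each. Sites are visible by default, and \texttt{(set Hidden at:$c$ to:P$p$)} hides all data of site $c$ from player $p$. Player $1$ moves first.

  \item[L2.] \texttt{(state at:$c$)} returns the local state of site $c$. The effect \texttt{(set State at:$c$ $v$)} replaces it by $v$ and changes nothing else. Declaring a piece with \texttt{maxState:$N$} permits the values $0, \dots, N$.

  \item[L3.] \texttt{(move Select (from $r$) (then (and \{$\dots$\})))} generates one move. The mover selects site $r$, which in itself changes no site, and the listed effects are applied as part of the same move. The effect \texttt{(set NextPlayer (player $p$))} makes $p$ the mover in the resulting state.

  \item[L4.] \texttt{(if $C$ $A$ $B$)} generates the moves of $A$ if $C$ holds, and those of $B$ otherwise. \texttt{(or \{$\dots$\})} generates the moves of all its arguments. \texttt{(random \{$w_0 \dots w_{n-1}$\} \{$A_0 \dots A_{n-1}$\})} generates the moves of a single $A_r$, drawn with probability proportional to $w_r$.

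  \item[L5.] A state is terminal when it satisfies the condition $C$ of an end rule \texttt{(if $C$ (payoffs \{$\dots$\}))}. Each entry \texttt{(payoff P$p$ $u$)} of that rule awards $u$ to player $p$.
\end{itemize}

Two conventions are implicit in the proof of \cite{Universal}, and we adopt both.

\emph{Numbers.} We reason about the language rather than a particular build of the software. Probabilities and payoffs are treated as exact numerical constants, and software caps, such as those on the numbers of players and moves, are ignored. Rational probabilities can always be written as integer weights. For arbitrary real data some idealisation is unavoidable, as there are only countably many finite texts.

\emph{Observations.} Two states are \emph{indistinguishable} to a player if the same sites are visible to that player in both, with the same contents. We return to this in Section~\ref{Sec:Discussion}.

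\section{From Extensive-Form Games to L-GDL} \label{Sec:Construction}

Fix a finite extensive-form game $\mathcal{G}$. We construct a Ludii game $\mathcal{G}^L$ under the two normalising assumptions of \cite{Universal}.

\begin{assumption} \label{Ass:Root}
Play in $\mathcal{G}$ starts at a single root node.
\end{assumption}

\begin{assumption} \label{Ass:First}
If the root is a decision node, its mover is player $1$.
\end{assumption}

Neither loses generality: several initial states can be put below a new chance node, and players can be renamed.

Identify the nodes with the integers $0, \dots, N-1$, with $0$ as the root. Give each node $s$ the $k+1$ \emph{labels}
\begin{align*}
  \lambda_0(s) &= s, \\
  \lambda_p(s) &= \min \{ t \in \mathcal{S} \mid \mathcal{I}(p,t) = \mathcal{I}(p,s) \}, \quad 1 \leq p \leq k.
\end{align*}
All labels of the root are $0$, and for every player $p$,
\begin{equation} \label{Eq:Labels}
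  \lambda_p(s) = \lambda_p(t) \iff \mathcal{I}(p,s) = \mathcal{I}(p,t).
\end{equation}
Let $\mu(s) = \iota(s)$ at decision nodes, and $\mu(s) = 1$ at all other nodes. By Assumption~\ref{Ass:First}, $\mu(0) = 1$.

For $0 \leq c \leq k$, site $c$ will hold the label $\lambda_c$ of the current node. \figurename~\ref{Fig:Game} gives the description of $\mathcal{G}^L$, and the subsections below explain its parts.

\begin{figure}[t]
\begin{lstlisting}
(game "G"
  (players $k$)
  (equipment {
    (board (rectangle 1 $m$))
    (piece "Marker" Neutral maxState:$N$)
  })
  (rules
    (start {
      (place "Marker0" (sites Board) state:0)
      // for all $0 \leq c \leq k$, $1 \leq p \leq k$ with $c \neq p$:
      (set Hidden at:$c$ to:P$p$)
    })
    (play
      (if (= (state at:0) $s_1$) $M(s_1)$
        $\dots$
          (if (= (state at:0) $s_h$) $M(s_h)$
            (move Pass)) $\dots$ )
    )
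    (end {
      // for every leaf $s$:
      (if (= (state at:0) $s$)
        (payoffs {
          (payoff P1 $\mathcal{U}(s)_1$)
          $\dots$
          (payoff P$k$ $\mathcal{U}(s)_k$)
        }))
    })
  )
)
\end{lstlisting}
\caption{The description of $\mathcal{G}^L$. Here $s_1, \dots, s_h$ are the inner nodes, and $M(s)$ is defined in Subsection~\ref{Subsec:Play}. The final \texttt{(move Pass)} closes the chain and is never played.}
\label{Fig:Game}
\end{figure}

\begin{figure}[t]
\begin{lstlisting}
(move Select (from $r$)
  (then (and {
    (set State at:0 $\lambda_0(t)$)
    $\dots$
    (set State at:$k$ $\lambda_k(t)$)
    (set NextPlayer (player $\mu(t)$))
  }))
)
\end{lstlisting}
\caption{The move $\Go(r,t)$. All mathematical expressions are replaced by integer constants when the description is written.}
\label{Fig:Move}
\end{figure}

\subsection{Defining the Players and Equipment}

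There are $k$ players and one type of piece. The board is a row of $m = \max(k+1, b)$ sites, where $b$ is the largest number of children of a node. Any sites beyond site $k$ are there only so that a mover has enough sites to select from.

\subsection{Defining the Start Rules}

Every site receives a marker with local state $0$. Among the sites $0, \dots, k$, all but site $p$ are hidden from player $p$. In particular, nobody sees site $0$.

\subsection{Defining the Play Rules} \label{Subsec:Play}

The move $\Go(r,t)$ of \figurename~\ref{Fig:Move} selects site $r$, writes the labels of node $t$, and hands the turn to $\mu(t)$. When site $0$ holds the inner node $s$, the play rules evaluate a ludeme $M(s)$. Let $t_0, \dots, t_{n-1}$ be the children of $s$ along possible branches. If $s$ is a decision node, $M(s)$ is
\begin{lstlisting}
  (or {$\Go(0,t_0)$ $\dots$ $\Go(n-1,t_{n-1})$})
\end{lstlisting}
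and if $s$ is a chance node, $M(s)$ is
\begin{lstlisting}
  (random {$\mathcal{D}(s,t_0)$ $\dots$ $\mathcal{D}(s,t_{n-1})$}
          {$\Go(0,t_0)$ $\dots$ $\Go(0,t_{n-1})$})
\end{lstlisting}

\subsection{Defining the End Rules}

There is one end rule for each leaf $s$. It applies when site $0$ holds $s$, and awards the payoffs $\mathcal{U}(s)$.

\section{Proof of Equivalence} \label{Sec:Proof}

The following is Theorem~1 of \cite{Universal}, with our game $\mathcal{G}^L$ as the equivalent Ludii game. The criteria keep their original numbering.

\begin{theorem} \label{Thm:Main}
Let $\mathcal{G}$ be a finite extensive-form game satisfying Assumptions~\ref{Ass:Root} and~\ref{Ass:First}. Under the conventions on numbers and observations of Subsection~\ref{Subsec:LGDL}, there is an injective map $x$ from the nodes of $\mathcal{G}$ to states of $\mathcal{G}^L$ such that:
\begin{enumerate}
  \item $\mathcal{G}^L$ has a valid L-GDL description.
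  \item The map $x$ induces a bijection between the trajectories of $\mathcal{G}$ and the possible sequences of play from the initial state of $\mathcal{G}^L$. Moreover:
  \begin{enumerate}
    \item if $s$ is reachable in $d$ steps, so is $x(s)$;
    \item if $s$ is a decision node, the mover in $x(s)$ is $\iota(s)$;
    \item if $s$ is a decision node with $n$ children, $x(s)$ has exactly $n$ legal moves;
    \item if $s$ is a chance node and $\mathcal{D}(s,t) > 0$, then whenever $x(s)$ is reached, with probability $\mathcal{D}(s,t)$ its only legal move leads to $x(t)$;
    \item if $s$ is a leaf, $x(s)$ is terminal with payoffs $\mathcal{U}(s)$.
  \end{enumerate}
  \item For every player $p$ and all nodes $s, t$, the states $x(s)$ and $x(t)$ are indistinguishable to $p$ if and only if $\mathcal{I}(p,s) = \mathcal{I}(p,t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The description is finite and uses standard ludemes with arguments of the required types. Its site indices are below $m$, its local states are below $N$, and its player indices lie in $\{1, \dots, k\}$. This gives criterion~1.

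Let $x(s)$ be the state obtained from the initial state by writing $\lambda_c(s)$ on site $c$ for $0 \leq c \leq k$, and making $\mu(s)$ the mover. The map $x$ is injective because site $0$ holds $s$. The initial state is $x(0)$, because the labels of the root are $0$ and $\mu(0) = 1$. By L2 and L3, a move $\Go(r,t)$ overwrites exactly these $k+1$ local states and the mover. Hence
\begin{equation} \label{Eq:Step}
  \text{applying } \Go(r,t) \text{ to any } x(s) \text{ yields } x(t).
\end{equation}

In $x(s)$, the test \texttt{(= (state at:0) $t$)} succeeds precisely for $t = s$. So L4, L5 and \eqref{Eq:Step} give three cases.
\begin{itemize}
  \item If $s$ is a leaf, only its own end rule applies, and awards $\mathcal{U}(s)$. This gives 2e.
  \item If $s$ is a decision node, no end rule applies, and the mover is $\mu(s) = \iota(s)$. The ludeme $M(s)$ generates one move to $x(t)$ for each child $t$, and these moves select different sites. This gives 2b and 2c.
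  \item If $s$ is a chance node, no end rule applies, and $M(s)$ generates a single move. Since the weights sum to $1$, it leads to $x(t)$ with probability $\mathcal{D}(s,t)$. This gives 2d.
\end{itemize}
In each case, the moves that can be played in $x(s)$ correspond one-to-one to the possible branches $(s,t)$, and lead to the states $x(t)$. Starting from $x(0)$, induction on length gives the bijection of criterion~2. It preserves length, which gives 2a.

Finally, in every state $x(s)$, player $p$ sees just site $p$ and the sites beyond $k$. The only data on those sites that depend on $s$ is the local state $\lambda_p(s)$ of site $p$. Criterion~3 is therefore \eqref{Eq:Labels}.
\end{proof}

\section{Discussion} \label{Sec:Discussion}

The proof in \cite{Universal} establishes three properties that must survive every move: there is exactly one true-state marker and it is correctly placed, the markers of each player cover exactly its information set, and every copy of the tree has the right visibility. Here the single statement \eqref{Eq:Step} replaces all three. We also do not need the root to be alone in its information sets, which the earlier start rules rely on. The one feature that we use in exchange is the local state of a site (L2).

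Table~\ref{Tab:Comparison} compares the constructions. Ours has one move for each of at most $N-1$ branches, and $O(kN + k^2)$ tokens in total, counting each number as one token. The earlier one has order $k^2$ effects per branch, and its information-set regions list $\sum_{p,s} \vert \mathcal{I}(p,s) \vert$ sites, which can be of order $kN^2$.

\begin{table}[t]
\caption{The two constructions, for $k$ players, $N$ nodes, and at most $b$ children per node.}
\label{Tab:Comparison}
\centering
\begin{tabular}{lcc}
\hline
 & Soemers \textit{et al.}~\cite{Universal} & This paper \\
\hline
Board sites & $(k+1)N$ & $\max(k+1,b)$ \\
Piece types & $k+1$ & $1$ \\
Named regions & $kN+k+1$ & $0$ \\
Kinds of effects in a move & $5$ & $2$ \\
Effect ludemes per move & $k^2+k+3$ & $k+2$ \\
Visibility is set & after every move & once \\
\hline
\end{tabular}
\end{table}

One may also ask what players could learn from sources other than the board. Our simplification shifts no information into such sources. The number of moves played and the sites offered at decision nodes are the same as in \cite{Universal}. So is the mover, if player $1$ is chosen wherever that construction leaves the choice open. At a chance node, our forced move always selects site $0$, so the selected site says nothing about the outcome. The identity of the mover cannot be counted as public in either proof: Definition~\ref{Def:EFG} allows an information set to contain decision nodes of two different players, and with a public mover no description of such a game could satisfy both 2b and 3.

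\section{Conclusion} \label{Sec:Conclusion}

We have reproved the universality of L-GDL for finite extensive-form games, with the criteria and the conventions on numbers and observations of Soemers \textit{et al.}~\cite{Universal}. The game tree never has to appear on the board. It is enough to keep one integer that nobody sees and one private integer for each player, and to overwrite them at every move.

\begin{thebibliography}{9}

\bibitem{Rasmusen}
E.~Rasmusen, \emph{Games and Information: An Introduction to Game Theory}, 4th ed. Oxford: Blackwell, 2007.

\bibitem{Thielscher}
M.~Thielscher, ``The general game playing description language is universal,'' in \emph{Proc. IJCAI}, 2011, pp. 1107--1112.

\bibitem{RBG}
J.~Kowalski, M.~Mika, J.~Sutowicz, and M.~Szyku{\l}a, ``Regular boardgames,'' in \emph{Proc. AAAI}, 2019, pp. 1699--1706.

\bibitem{RG}
R.~Miernik, M.~Szyku{\l}a, J.~Kowalski, J.~Cie\'sluk, {\L}.~Galas, and W.~Pawlik, ``Regular Games -- an automata-based general game playing language,'' arXiv:2511.10593, 2025.

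\bibitem{Ludii}
\'E.~Piette, D.~J.~N.~J. Soemers, M.~Stephenson, C.~F. Sironi, M.~H.~M. Winands, and C.~Browne, ``Ludii -- the ludemic general game system,'' in \emph{Proc. ECAI}, 2020, pp. 411--418.

\bibitem{Universal}
D.~J.~N.~J. Soemers, \'E.~Piette, M.~Stephenson, and C.~Browne, ``The Ludii game description language is universal,'' arXiv:2205.00451, 2022.

\bibitem{Guide}
\'E.~Piette, C.~Browne, and D.~J.~N.~J. Soemers, ``Ludii game logic guide,'' arXiv:2101.02120, edition for Ludii 1.3.4, 2022.

\bibitem{LLR}
C.~Browne, D.~J.~N.~J. Soemers, \'E.~Piette, M.~Stephenson, and W.~Crist, \emph{Ludii Language Reference}. Maastricht, 2023.

\end{thebibliography}

\end{document}
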